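\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof of consistency for the test of association based on ranks of distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller, Heller and Gorfine introduced a permutation test of
independence for random vectors, and showed that it is consistent in
four cases, according to which coordinates are discrete and which
are continuous. We give one short, elementary proof for all four
cases. It needs no continuity of densities and no chi-square
approximation, and it bounds the $p$-value at every sample size. A
separate argument extends the result to every dependent
distribution.
\end{abstract}

\section{Introduction}
Tests of independence that use only the distances between
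observations can be applied to vectors of any dimension. The test of
\citet{HHG} is a well-known example. Its theoretical support is a
consistency theorem, which is the subject of this note.

Let $Z=(X,Y)$, where $X\in\Re^p$ and $Y\in\Re^q$, and each space
carries an arbitrary norm. Write $P$ for the distribution of $Z$ and
$Q$ for the product of the distributions of $X$ and $Y$. From
independent copies $Z_i=(X_i,Y_i)$, $i=1,\ldots,N$, with $N\ge4$,
one wishes to test
$$H_0: P=Q \qquad\text{against}\qquad H_1: P\neq Q.$$

Our aim is a simpler proof of Theorem 2.1 of \citet{HHG}; we refer
throughout to the arXiv version. The original proof treats the cases
separately. It places nested balls and annuli around a point of
dependence, finds the limits of the contingency tables that they
produce, and calibrates the test by a chi-square approximation. We
keep its underlying comparison: the statistic has order $N^3$ on the
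data and order $N^2$ after permutation. We obtain this comparison
from three averages, one over translations, one over quadruples of
observations, and one over permutations. The tools are Fubini's
theorem, the hypergeometric variance, and the inequalities of
Cauchy--Schwarz, Chebyshev and Markov.

Several later papers are closely related. The function $\Delta$
defined below is the one whose mean square is the squared ball
covariance of \citet{Pan20}, an analogue of the functional of
\citet{Hoeffding48b}. Under conditions on the distribution,
\citet{Pan20} show that it vanishes only under independence.
\citet[Theorem 2]{Wang24} show this in directionally limited metric
spaces, for mixtures of discrete distributions and distributions
whose distance vectors have continuous densities, and
\citet[Theorem 1]{Zhou25} also assume such densities. \citet{HH16}
view the test as a sum of univariate tests on distances, and study
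such tests through a theorem of integral geometry. \citet{Chen24}
place it in a family of weighted tests, which they analyse by
empirical process theory. None of these results is used here.

\section{The test and its consistency}\label{sec-test}
We first recall the statistic. For distinct $i,j,k$ put
$$a_{ijk}=I\{\|X_k-X_i\|\le\|X_j-X_i\|\},\qquad
b_{ijk}=I\{\|Y_k-Y_i\|\le\|Y_j-Y_i\|\}.$$
For fixed $i\ne j$, these two indicators sort the other $n=N-2$
observations into a $2\times2$ table. Its first cell and its margins
are
$$A_{11}=\sum_k a_{ijk}b_{ijk},\qquad
A_{1\cdot}=n-A_{2\cdot}=\sum_k a_{ijk},\qquad
A_{\cdot1}=n-A_{\cdot2}=\sum_k b_{ijk},$$
and its determinant is $M_{ij}=nA_{11}-A_{1\cdot}A_{\cdot1}$.
Pearson's statistic for this table, and the statistic of
\citet{HHG}, are
$$S(i,j)=\frac{nM_{ij}^2}{A_{1\cdot}A_{2\cdot}A_{\cdot1}A_{\cdot2}},
\qquad T=\sum_{i\ne j}S(i,j).$$
When a margin vanishes, so does $M_{ij}$, and $S(i,j)$ is taken to
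be $0$. Let $T^\pi$ be the statistic computed from the pairs
$(X_k,Y_{\pi(k)})$. The $p$-value $p_N$ is the proportion of
permutations $\pi$ with $T^\pi\ge T$. The test is consistent if
$p_N\to0$ in probability, so that its power tends to one at every
level.

Next we describe what the tables estimate. For
$w=(w_x,w_y)\in\Re^p\times\Re^q$, let
$$B_w=\{(x,y):\|x\|\le\|w_x\|,\ \|y\|\le\|w_y\|\},$$
and define
$$\Delta(z,z')=(P-Q)(z+B_{z'-z}),\qquad \delta=E|\Delta(Z_1,Z_2)|.$$
Thus $\Delta(Z_i,Z_j)$ is the covariance of $a_{ijk}$ and $b_{ijk}$
given $Z_i$ and $Z_j$.

\begin{theorem}\label{thm-main}
Let $X$ and $Y$ be dependent. Suppose that the coordinates of
$(X,Y)$ divide into discrete ones, which take countably many values,
and continuous ones, which have a joint density conditionally on the
discrete ones. Either group may be empty. Then $\delta>0$ and, for
every $N\ge4$,
\begin{equation}\label{eq-main}
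\Pr\Bigl(p_N>\frac{4}{N\delta^2}\Bigr)\le\frac{64}{N\delta^2}.
\end{equation}
In particular, the permutation test based on $T$ is consistent.
\end{theorem}

This contains the four cases of \citet{HHG}: two continuous vectors,
vectors with coordinates of both kinds, two discrete vectors, and
one vector of each kind. Their further hypotheses, that a density is
continuous at a point of dependence and, in the second case, that an
atom is isolated, are not needed. The complete proof is in the
Appendix.

The assumption on the coordinates can also be removed, at the price
of using the Besicovitch differentiation theorem.

\begin{theorem}\label{thm-all}
The conclusions of Theorem \ref{thm-main} hold for all dependent
random vectors $X\in\Re^p$ and $Y\in\Re^q$.
\end{theorem}

This extension is proved in the Supplementary Material. It plays no
part in the proof of Theorem \ref{thm-main}.

\section{An example}\label{sec-example}
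The following example shows why we average over a set instead of
working near a point. Let $C\subset(0,1)$ be compact and nowhere
dense, with Lebesgue measure $1/2$. Let $X$ be uniform on $[0,1)$,
let $W$ be uniform on $C$ and independent of $X$, and put
$Y=X+W \bmod 1$. Both marginal densities equal $1$. The joint
density equals $2$ on the nowhere dense set where $y-x \bmod 1$ lies
in $C$, and equals $0$ elsewhere.

Every point of the open unit square outside that set is a point of
dependence near which all three densities are constant. So the first
case of the theorem of \citet{HHG} applies. Their proof starts from
a neighbourhood on which the joint density exceeds the product of
the marginal densities, and here there is none. Nor can the
inequality be reversed, because a neighbourhood on which the joint
density is the smaller one contains no observations. Lemma
\ref{lem-positive} needs only a compact set of positive measure on
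which the joint density is the larger, and dependence always
supplies one.

\section{Final remarks}
In practice $p_N$ is estimated from randomly drawn permutations.
Given the data, the fraction of them with $T^\pi\ge T$ has mean
$p_N$. It therefore also tends to zero in probability, however many
permutations are drawn.

Theorem \ref{thm-all} implies that ball covariance characterizes
independence in finite-dimensional normed spaces, with no condition
on the joint distribution. We are not aware of an earlier proof in
this generality.

The devices in the Appendix are classical. Lemma \ref{lem-positive}
adapts the usual proof of the theorem of \citet{Steinhaus20}, in
which a compact set nearly coincides with its small translates.
Lemma \ref{lem-large} uses the variance bound for $U$-statistics of
\citet{Hoeffding48a}. The exact mean of Pearson's statistic in Lemma
\ref{lem-perm} is in \citet{Haldane40}. Markov's inequality is
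applied to permuted statistics by \citet{HHKBG16} and
\citet{Rindt20}; the latter trace the approach to
\citet{Hoeffding52}.

\appendix
\section*{Appendix}
We prove Theorem \ref{thm-main}. Only the first of the three lemmas
uses its hypotheses.

\begin{lemma}\label{lem-positive}
Under the hypotheses of Theorem \ref{thm-main}, $\delta>0$.
\end{lemma}

\noindent Proof: Let $L\subseteq\Re^{p+q}$ be the subspace of the
continuous coordinates, and let $m$ be its dimension. Both $P$ and
$Q$ are carried by countably many translates of $L$, and have a
density with respect to Lebesgue measure on each. (If $m=0$,
Lebesgue measure is a unit mass.) Since $P\ne Q$, some translate $H$
contains a compact set $K$ of positive measure on which the density
of $P$ exceeds that of $Q$ by at least some $\epsilon>0$. Write
$\lambda(A)$ for the Lebesgue measure of $A\cap H$, and put
$\rho=Q+\epsilon\lambda$. For $w\in L$ let
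$$K_w=\{z\in K:z+w\in K\},\qquad D_w=(K+B_w)\setminus K.$$
The volume $c_w=\lambda(z+B_w)$ is the same for all $z\in H$, and is
positive for almost every $w\in L$.

We have $P-Q\ge\epsilon\lambda$ on $K$, and
$P-Q\ge-Q=\epsilon\lambda-\rho$ off $K$. Hence
$$\Delta(z,z+w)\ge\epsilon c_w-\rho\{(z+B_w)\cap D_w\}\qquad(z\in K).$$
Any given point lies in $z+B_w$ for a set of $z\in H$ of measure at
most $2^mc_w$, since two such $z$ differ by an element of $2B_w$.
So, by Fubini's theorem,
\begin{equation}\label{eq-average}
\int_{K_w}\Delta(z,z+w)\,\lambda(dz)\ge
c_w\{\epsilon\lambda(K_w)-2^m\rho(D_w)\}.
\end{equation}
As $w\to0$, the bounded sets $D_w$ shrink to the empty set, because
$K$ is compact. Thus $\rho(D_w)\to0$. Also
$\lambda(K_w)\to\lambda(K)$, because
$(K\setminus K_w)+w\subseteq D_w$. The right side of
(\ref{eq-average}) is therefore positive for almost every $w$ in a
neighbourhood of $0$ in $L$. Substituting $z'=z+w$, we see that
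$\Delta>0$ on a subset of $K\times K$ of positive
$\lambda\times\lambda$ measure. Since $P\ge\epsilon\lambda$ on $K$,
it follows that $\delta>0$. \hfill$\Box$

\begin{lemma}\label{lem-large}
There is a random variable $U$, with mean $\delta$ and variance at
most $16/N$, such that $T\ge2N^2(N-1)U^2$.
\end{lemma}

\noindent Proof: Let $U$ be the average, over ordered quadruples
$(i,j,k,l)$ of distinct indices, of
$$\operatorname{sign}\{\Delta(Z_i,Z_j)\}\;a_{ijk}(b_{ijk}-b_{ijl}).$$
Given $Z_i$ and $Z_j$, this term has mean $|\Delta(Z_i,Z_j)|$, so
$E(U)=\delta$. The terms lie in $[-1,1]$, terms with no common index
are independent, and each quadruple shares an index with at most a
fraction $16/N$ of all quadruples. Hence
$\operatorname{var}(U)\le16/N$.

Summing $a_{ijk}(b_{ijk}-b_{ijl})$ over $k$ and $l$ gives $M_{ij}$,
so the average of the $|M_{ij}|$ is at least $n(n-1)|U|$. The
product of the four margins of a table is at most $n^4/16$. By the
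Cauchy--Schwarz inequality,
$$T\ge\frac{16}{n^3}\sum_{i\ne j}M_{ij}^2
\ge16N(N-1)\frac{(n-1)^2}{n}U^2\ge2N^2(N-1)U^2,$$
where the last step uses $n-1\ge n/2$ and $n-1\ge N/4$.
\hfill$\Box$

\begin{lemma}\label{lem-perm}
For every data set, with or without ties, $p_NT\le2N(N-1)$.
\end{lemma}

\noindent Proof: Fix the data and $i\neq j$. Draw $\pi$ uniformly,
and condition on $\pi(i)$ and $\pi(j)$. This fixes the margins of
the permuted $(i,j)$ table, and its $n$ column labels are assigned
to the remaining observations in uniformly random order. So $A_{11}$
is hypergeometric, with mean $A_{1\cdot}A_{\cdot1}/n$ and variance
$A_{1\cdot}A_{2\cdot}A_{\cdot1}A_{\cdot2}/\{n^2(n-1)\}$. The
conditional mean of the permuted $S(i,j)$ is thus $n/(n-1)\le2$, or
$0$ if a margin vanishes. Hence $T^\pi$ has mean at most $2N(N-1)$,
and Markov's inequality gives the claim. \hfill$\Box$

\medskip
By Lemmas \ref{lem-large} and \ref{lem-perm}, $p_NU^2\le1/N$. By
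Lemma \ref{lem-positive}, $\delta>0$, and by Chebyshev's inequality
$\Pr(U<\delta/2)\le64/(N\delta^2)$. This gives (\ref{eq-main}) and
proves Theorem \ref{thm-main}.

\section*{Supplementary Material}
\subsection*{Proof of Theorem \ref{thm-all}}
Lemmas \ref{lem-large} and \ref{lem-perm} hold for every
distribution, so we need only show that $\delta>0$. We use the
Besicovitch differentiation theorem in the following form
\citep[2.8.9, 2.8.18, 2.9.5 and 2.9.7]{Federer69}. Let $\alpha$ and
$\beta$ be finite Borel measures on a finite-dimensional normed
space, with closed balls $B(x,r)$. Then, for $\beta$-almost every
$x$, we have $\beta\{B(x,r)\}>0$ for all $r>0$, and as
$r\downarrow0$ the ratio $\alpha\{B(x,r)\}/\beta\{B(x,r)\}$ tends to
the density at $x$ of the part of $\alpha$ that is absolutely
continuous with respect to $\beta$.

Covering arguments of this kind are used for ball statistics by
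\citet{Pan18} and \citet{Wang24}. We apply the theorem to one vector
at a time. Reaching the conditional distribution of $Y$ through
close neighbours in $X$ is in the spirit of \citet{AC21}.

Suppose that $X$ and $Y$ are dependent and $\delta=0$. Let $\nu$ be
the distribution of $Y$, and $\nu_x$ its conditional distribution
given $X=x$.

\subsubsection*{Choice of a centre}
Take $\beta$ to be the distribution of $X$ and
$\alpha=\Pr(X\in\cdot\,,Y\in O)$, where $O$ runs over the finite
unions of open boxes with rational vertices. Every open set is an
increasing union of these countably many sets. So, for
$\beta$-almost every $x$,
\begin{equation}\label{eq-open}
\liminf_{r\downarrow0}\Pr(Y\in O\mid\|X-x\|\le r)\ge\nu_x(O)
\quad\text{for all open }O.
\end{equation}
Since $\delta=0$, $\beta$-almost every $x$ also has the property
that, for $\nu_x$-almost every $y$, $\Delta\{(x,y),Z\}=0$ almost
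surely. By dependence, we can fix an $x$ that has both properties
and satisfies $\nu_x\ne\nu$.

Now take $\alpha=\nu$ and $\beta=\nu_x$. The limiting ratio is below
$1$ on a set of positive $\nu_x$-measure; otherwise $\nu\ge\nu_x$,
which forces $\nu=\nu_x$. We can therefore fix $y$, $c<1$ and
$s_0>0$ such that $\Delta\{(x,y),Z\}=0$ almost surely and
$$\nu\{B(y,t)\}\le c\,\nu_x\{B(y,t)\},\qquad
\nu_x\{B(y,t)\}>0\qquad(0<t\le s_0).$$
Letting the radius increase to $t$, we find that the open ball $O_t$
of radius $t$ about $y$ satisfies $\nu(O_t)<\nu_x(O_t)$ for
$0<t\le s_0$.

Put $R=\|X-x\|$ and $V=\|Y-y\|$, and let
$$G(t)=\Pr(V\le t),\qquad F_r(t)=\Pr(V\le t\mid R\le r).$$
Here every $r>0$ is allowed. We allow $r=0$ only if $\Pr(R=0)>0$, in
which case $Y$ has distribution $\nu_x$ given $R=0$. The condition
$\Delta\{(x,y),Z\}=0$ becomes
\begin{equation}\label{eq-null}
F_R(V)=G(V)\quad\text{almost surely}.
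\end{equation}
Applying (\ref{eq-open}) to $O_{t'}$ and letting $t'\uparrow t$
gives
\begin{equation}\label{eq-excess}
\liminf_{k\to\infty}F_{r_k}(t_k)\ge\nu_x(O_t)>G(t-)
\quad\text{if }r_k\to0\text{ and }t_k\to t\in(0,s_0].
\end{equation}

\subsubsection*{The contradiction}
Choose a continuity point $s\in(0,s_0]$ of $G$. By
(\ref{eq-excess}), there are $r_0>0$ and $a>G(s)$ such that
$F_r(s)\ge a$ for all allowed $r\le r_0$. The event
$\mathcal A=\{R\le r_0,\,V\le s\}$ then has positive probability,
and
\begin{equation}\label{eq-top}
F_r(t')\ge a-\frac{\Pr(\mathcal A,\,V>t')}{\Pr(R\le r)}
\qquad(r\le r_0,\ t'\le s).
\end{equation}

Let $t\le s$ be the essential supremum of $V$ on $\mathcal A$.
Almost surely on $\mathcal A\cap\{V=t\}$, inequality (\ref{eq-top})
gives $F_R(V)\ge a>G(V)$. By (\ref{eq-null}), this event has
probability zero. Hence $t>0$ and $\Pr(\mathcal A,\,V\ge t)=0$.

By (\ref{eq-null}) and the definition of $t$, there are allowed
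$r_k\le r_0$ and $t_k<t$, with $t_k\to t$, such that
$$F_{r_k}(t_k)=G(t_k)\to G(t-).$$
Passing to a subsequence, assume that $r_k\to r$. If $r=0$, this
contradicts (\ref{eq-excess}). If $r>0$, then $\Pr(R\le r_k)$ stays
away from zero while $\Pr(\mathcal A,\,V>t_k)\to0$. So
(\ref{eq-top}) gives $G(t-)\ge a>G(s)$, which contradicts $t\le s$.
Therefore $\delta>0$. \hfill$\Box$

\end{document}
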